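\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\trace}{tr}
\newcommand{\Meka}{\textsc{Meka}}

\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof for\\ Curvature-Aware Gradient Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{chen2020} showed that descent along Kalman-filtered gradients minimizes a noisy quadratic at rate $O(1/t)$ with a constant step size.
We give a simpler proof.
Along each eigenvector of the Hessian, the noise in the iterate is a combination of running sample means with nondecreasing weights, and this monotonicity bounds its variance in one line.
The proof needs no descent inequality and no auxiliary lemma.
It covers the full range of step sizes in the original result and gives an explicit noise term, valid at every iteration, that cannot be improved by more than a factor of two.
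\end{abstract}

\section{Introduction}

With a constant step size, stochastic gradient descent does not settle at the minimizer of a noisy quadratic, because the newest sample always receives the same weight.
One remedy is to average past gradients after moving them to the current iterate with Hessian-vector products.
The \Meka{} optimizer of \citet{chen2020} does this with a Kalman filter, and their theoretical result (their Proposition~1) is that the expected suboptimality on a noisy quadratic is then $O(1/t)$.

Their proof treats the method as gradient descent with errors.
It derives a recursive inequality for the loss from smoothness and strong convexity, and then needs a separate lemma to extract a rate from that inequality.

We look at the iterate itself.
In this model the filter replaces the unknown minimizer by the mean of the samples seen so far, so the iterate is an exponential moving average of running means.
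Such an average gives the most weight to the latest means, which are also the most accurate.
This ordering of the weights is enough to prove the result, and their geometric decay never has to be estimated.

\section{Gradient Filtering on a Noisy Quadratic}
\label{sec:model}

\paragraph{The objective}
Let $H \in \R^{d\times d}$ be symmetric with $\mu I \preceq H \preceq LI$ and $\mu>0$, and let $\xi$ be a random vector with mean $\theta_\ast$ and finite covariance $C$.
The function to be minimized is
\begin{equation}
\label{eq:objective}
    f(\theta) = \E\left[\tfrac12 (\theta-\xi)^T H (\theta-\xi)\right]
    = f_\ast + \tfrac12 (\theta-\theta_\ast)^T H (\theta-\theta_\ast).
\end{equation}
Given independent copies $\xi_1,\xi_2,\dotsc$ of $\xi$, the gradient observed at step $t\geq 0$ is $g_t = H(\theta_t - \xi_{t+1})$.
Its noise has covariance $\Sigma = HCH$.
Since $g_t$ is affine in the sample, a minibatch is covered by treating its mean as a single sample.

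\paragraph{The filter}
Fix $\theta_0 \in \R^d$ and a step size $\alpha$, and set $m_0 = g_0$ and $P_0 = \Sigma$.
On this problem, the updates of \citet{chen2020} for $t \geq 1$ are
\begin{equation}
\label{eq:filter}
\begin{split}
    \theta_t &= \theta_{t-1} - \alpha m_{t-1},\\
    K_t &= P_{t-1}(P_{t-1}+\Sigma)^{-1},\\
    m_t &= (I-K_t)\bigl(m_{t-1} + H(\theta_t - \theta_{t-1})\bigr) + K_t g_t,\\
    P_t &= (I-K_t)P_{t-1}.
\end{split}
\end{equation}
As in the original statement, these equations presuppose that $\Sigma$ is invertible.
Proposition~\ref{prop:extras} covers the singular case as well.

\section{Related Work}

The closest argument is that of \citet{chen2020}.
It combines the descent lemma with the inequality $\Vert\nabla f\Vert^2 \geq 2\mu(f-f_\ast)$, appeals to Kalman filter theory to identify $P_t$ with the error covariance of $m_t$, and computes $P_t = \Sigma/(t+1)$.
Unrolling the resulting inequality leaves the sum $\sum_{s\leq t} (1-\alpha\mu)^{t-s}/s$, which a second induction, started beyond a threshold depending on $\alpha\mu$, shows to be $O(1/t)$.
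We take from them the short computation of $K_t$ and $P_t$, and repeat it in full.
We need neither of the two inequalities, nor the interpretation of $P_t$, nor the estimate of the sum.
Their descent step has the merit of applying to non-quadratic functions, although their proposition does not use this generality.

On problem~\eqref{eq:objective}, the implicit gradient transport of \citet{arnold2019} produces the same iterates as~\eqref{eq:filter}, and the view of the estimate as the gradient of the running empirical loss comes from their work.
They track the influence of each individual sample on later iterates, and prove an $O(1/t)$ bound for $\alpha = 1/L$ and $t > 2\kappa$, where $\kappa$ is the condition number, with a constant involving $\kappa\log\kappa$.
We keep the samples grouped into running means, so that no individual influence has to be bounded.
The ROOT-SGD estimator of \citet{li2020} also reduces to $m_t$ here.
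Their analysis handles far more general objectives, but uses a burn-in phase and step sizes of at most $1/(4L)$.

Diagonalizing the Hessian and separating bias from variance are standard for quadratic problems \citep[see, e.g.,][]{flammarion2015}, and $O(1/t)$ bounds free of $\mu$ are known for averaged stochastic gradient descent \citep{bach2013}.
The monotonicity fact we use is an elementary case of Chebyshev's sum inequality, and quadratic forms with kernel $1/\max(r,s)$ are classical \citep{hardy1934}.
Our contribution is the observation that these suffice for the filtered iterate, which to our knowledge has not been made before.

\section{Convergence with a Constant Step Size}

The following is Proposition~1 of \citet{chen2020}, under the same hypotheses and with the constants made explicit.

\begin{proposition}
\label{prop:main}
In the setting of Section~\ref{sec:model}, let $0 < \alpha \leq 1/L$. Then for every $t\geq1$,
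\begin{equation}
\label{eq:main}
    \E[f(\theta_t) - f_\ast] \leq (1-\alpha\mu)^{2t}\bigl(f(\theta_0)-f_\ast\bigr) + \frac{\trace(HC)}{t}.
\end{equation}
In particular, $\E[f(\theta_t) - f_\ast] \in O(1/t)$.
\end{proposition}

The complete proof is in Appendix~\ref{app:proofs} and relies on no outside result.
The first term of~\eqref{eq:main} is the usual bound for noiseless gradient descent.
The second does not depend on the step size, and is exactly twice the expected suboptimality of the mean of the $t$ samples used so far.
When $H = I/\alpha$ the iterate equals that mean, so at most a factor of two is lost.

The same calculation gives three supplements, none of which is needed for Proposition~\ref{prop:main}.

\begin{proposition}
\label{prop:extras}
Under the same hypotheses:
\begin{enumerate}
    \item[(i)] $\E[f(\theta_t) - f_\ast] \leq \Vert\theta_0-\theta_\ast\Vert^2/(2\alpha t) + \trace(HC)/t$ for every $t \geq 1$.
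    \item[(ii)] $t\,\E[f(\theta_t) - f_\ast] \to \trace(HC)/2$ as $t\to\infty$.
    \item[(iii)] These statements and~\eqref{eq:main} remain true for singular $\Sigma$ if the inverse in~\eqref{eq:filter} is read as the pseudoinverse.
\end{enumerate}
\end{proposition}

\section{Conclusion}

On a noisy quadratic, filtered gradient descent converges because it averages running sample means and favors the recent ones.
This gives the rate of \citet{chen2020} directly, along with a bound that does not involve the strong convexity constant.
Like the original result, the argument assumes that all samples share one Hessian.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $\bar\xi_s = (\xi_1+\dots+\xi_s)/s$.
We claim that $P_t = \Sigma/(t+1)$ and $m_t = H(\theta_t - \bar\xi_{t+1})$.
This is the initialization at $t=0$.
If it is true at $t-1$, then $K_t = I/(t+1)$, so $P_t = \Sigma/(t+1)$ and
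\begin{equation*}
    m_t = \tfrac{t}{t+1} H(\theta_t - \bar\xi_t) + \tfrac{1}{t+1} H(\theta_t - \xi_{t+1}) = H(\theta_t - \bar\xi_{t+1}).
\end{equation*}
Hence $\theta_t = (I-\alpha H)\theta_{t-1} + \alpha H \bar\xi_t$.

Take a unit eigenvector $u$ of $H$ with eigenvalue $\lambda$, and let $q = 1-\alpha\lambda \in [0, 1-\alpha\mu]$.
The coordinates $x_t = u^T(\theta_t-\theta_\ast)$ and $z_t = u^T(\bar\xi_t - \theta_\ast)$ satisfy $x_t = q x_{t-1} + (1-q) z_t$.
For fixed $t\geq 1$ (and with $0^0=1$), this gives
\begin{equation*}
    x_t = q^t x_0 + \sum_{s=1}^t w_s z_s, \qquad w_s = (1-q)q^{t-s}.
\end{equation*}
The weights are nonnegative and nondecreasing, and they sum to $1-q^t \leq 1$.
The mean of the first $s$ of them is therefore at most the mean of all $t$, so
\begin{equation}
\label{eq:weights}
    \frac{w_1+\dots+w_s}{s} \leq \frac1t \qquad (1\leq s\leq t).
\end{equation}
The $z_s$ are running means of independent centered variables with variance $v = u^T C u$, so $\E[z_r z_s] = rv/(rs) = v/s$ for $r\leq s$.
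Thus
\begin{equation}
\label{eq:variance}
    \E[x_t^2] - q^{2t}x_0^2
    = v\sum_{r,s=1}^t \frac{w_r w_s}{\max(r,s)}
    \leq 2v \sum_{s=1}^t w_s\, \frac{w_1+\dots+w_s}{s}
    \leq \frac{2v}{t}.
\end{equation}
Multiplying by $\lambda/2$ and summing over an orthonormal eigenbasis of $H$ gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extras}]
(i) The case $s=1$ of~\eqref{eq:weights} gives $\lambda q^{2t} \leq \lambda q^{t-1} = w_1/\alpha \leq 1/(\alpha t)$.
Use this bound on the initial term when summing~\eqref{eq:variance} over the eigenbasis.

(ii) With $j = t-r$ and $k = t-s$, the equality in~\eqref{eq:variance} becomes
\begin{equation*}
    t\,\E[x_t^2] = t q^{2t} x_0^2 + v \sum_{j,k=0}^{t-1} (1-q)^2 q^{j+k}\, \frac{t}{t-\min(j,k)}.
\end{equation*}
The last fraction is at most $1+j$ and tends to $1$ for fixed $j,k$.
As $q<1$, dominated convergence gives $t\,\E[x_t^2]\to v$.
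Multiply by $\lambda/2$ and sum as before.

(iii) Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$.
In the induction step we now have $K_t = \Pi/(t+1)$, which still gives $P_t = \Sigma/(t+1)$, and
\begin{equation*}
    m_t = H(\theta_t-\bar\xi_t) + \tfrac{1}{t+1}\,\Pi H(\bar\xi_t - \xi_{t+1}).
\end{equation*}
Each $H(\xi_i-\theta_\ast)$ is centered with covariance $\Sigma$, and so lies in the range of $\Sigma$ almost surely.
We may therefore drop $\Pi$, which gives $m_t = H(\theta_t-\bar\xi_{t+1})$ almost surely.
No later step uses the invertibility of $\Sigma$.
\end{proof}

\end{document}
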